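# On Learning Distributions under $f$-divergences: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

How accurately can a distribution over $k$ symbols be learned from $n$ samples? Kamath, Orlitsky, Pichapati, and Suresh showed that when the probabilities are bounded away from zero, the min-max loss under a smooth $f$-divergence is $(k-1)f''(1)/(2n)+o(1/n)$, and that adding any positive constant to the counts attains it. We give a short elementary proof of the whole theorem. The lower bound, previously the longest part, comes from expanding one square and integrating one derivative over a unit cube. The only probabilistic facts used are the binomial mean, variance, and tail bound. In place of three derivatives of $f$, the proof needs two, at a single point.

**Keywords:** distribution estimation, min-max loss, $f$-divergence, information inequality

## 1. Introduction

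### 1.1. Definitions and previous results

The quality of a probability estimate is measured differently in compression, testing, and prediction. It is therefore useful to know when a single estimator, and a single analysis, serve many measures at once.

Let $\Delta_k$ be the set of distributions over $[k]=\{1,\dots,k\}$, where $k\ge2$. For $0<\delta<1/k$, let
$$\hat\Delta_k^\delta\overset{\text{def}}{=}\{p\in\Delta_k:\ p_i\ge\delta\text{ for all }i\}.$$
A convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ defines the *$f$-divergence*
$$D_f(p\|q)\overset{\text{def}}{=}\sum_{i=1}^k q_i\,f\!\left(\frac{p_i}{q_i}\right),$$
where a term with $q_i=0$ is read as its limit, possibly $+\infty$. An *estimator* $q$ maps a sample $X^n$, drawn i.i.d. from an unknown $p$, to a distribution $q(X^n)\in\Delta_k$. The *min-max loss* is
$$\hat r^f_{k,n}(\delta)\overset{\text{def}}{=}\inf_q\ \sup_{p\in\hat\Delta_k^\delta}\ \mathbb E\,D_f\big(p\,\|\,q(X^n)\big).$$

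Braess and Sauer (2004) found the first-order min-max KL loss over the whole simplex. Braess and Dette (2004) treated constrained probabilities under quadratic, normalized quadratic, and entropy loss. Kamath et al. (2015, Theorem 10) then covered all thrice-differentiable, sub-exponential $f$ with $f''(1)>0$, showing that
$$\hat r^f_{k,n}(\delta)=\frac{(k-1)f''(1)}{2n}+o\!\left(\frac1n\right).\tag{1}$$

Their upper bound uses a third-order expansion and the Berry–Esseen theorem. Their lower bound takes nine lemmas and two intermediate theorems. It compares a truncated Dirichlet posterior with the full one, tracks four nested shrinking balls, proves a monotonicity property for volumes of cube slices, and moves an estimator's mass between pairs of symbols. Hao et al. (2018) carried the same prior over to Markov chains. We know of no later proof of (1) in this generality.

### 1.2. Relation to information inequalities

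General theory offers two other routes to the lower bound. The local asymptotic minimax theorem (Hájek, 1972) supplies the constant, but is itself deeper than (1). The van Trees inequality (Gill and Levit, 1995; Gassiat and Stoltz, 2024; see Young, 2026, for a refinement) is more elementary. In its usual form, it calls for a prior that has finite Fisher information and vanishes on the boundary, a multivariate integration by parts, and the information matrix of the model. The divergence must then still be reduced to a quadratic loss. The proof below needs no such prior, no posterior, no matrix, and no limit theorem.

It belongs to an older, related line of work, which treats the Cramér–Rao bound as a differential inequality for the bias. That idea is due to Hodges and Lehmann (1951), and an asymptotic version appears in Chernoff (1956), who credits Stein and Rubin. The closest precedent is Olkin and Sobel (1979). They combined a multivariate Cramér–Rao inequality with the divergence theorem to study admissible and min-max multinomial estimation under the quadratic loss of our Section 2. Inequality (5) below is of this classical kind, and we derive it directly.

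### 1.3. Add-constant estimators

Let $T_i$ count the occurrences of $i$ in $X^n$. It is binomial, with mean $np_i$ and variance $np_i(1-p_i)$, and Hoeffding's inequality (Hoeffding, 1963) states that for $a>0$,
$$\Pr\big(|T_i-np_i|\ge an\big)\le 2e^{-2a^2n}.\tag{2}$$
For $\beta>0$, the *add-$\beta$ estimator* $q_{+\beta}$ has coordinates $q_i=(T_i+\beta)/(n+k\beta)$. Its error is
$$q_i-p_i=\frac{(T_i-np_i)+\beta(1-kp_i)}{n+k\beta}.\tag{3}$$

### 1.4. Results

In Section 2 we bound a quadratic loss from above and from below. In Section 3 we deduce Theorem 3, which gives (1) and the optimality of every add-$\beta$ estimator under a weaker smoothness assumption.

The simplification comes from dropping the requirement that coordinates sum to one, in two places.

- **The distribution** is described by $k$ unnormalized weights ranging over a unit cube. Each weight can be varied alone, so the lower bound needs only the one-variable fundamental theorem of calculus.
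- **The estimate** may be any real vector. Each coordinate can then be clipped alone to a short interval, on which the divergence is nearly quadratic.

Clipping is a standard device, and Kamath et al. drop the normalization of the estimate in their $\ell_1$ lower bound. Our upper bound keeps their division into typical and atypical samples.

## 2. Reverse $\chi^2$ divergence

For $p\in\Delta_k$ with positive coordinates and any $z\in\mathbb R^k$, let
$$Q(p,z)\overset{\text{def}}{=}\sum_{i=1}^k\frac{(z_i-p_i)^2}{p_i}.$$
We begin with the loss of add-constant estimators.

**Lemma 1** *For fixed $k$, $\delta$, and $\beta$, uniformly over $p\in\hat\Delta_k^\delta$,*
$$\mathbb E\,Q(p,q_{+\beta})=\frac{k-1}{n}+O\!\left(\frac1{n^2}\right).$$

**Proof** By (3),
$$\mathbb E\,Q(p,q_{+\beta})=\frac{n(k-1)+\beta^2\sum_i(1-kp_i)^2/p_i}{(n+k\beta)^2},$$
and the sum in the numerator lies between $0$ and $k^3/\delta$. ∎

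For the lower bound, let $m\ge1$ and consider the unit cube $W=[m,m+1]^k$. Each $w\in W$ determines a distribution
$$p=\frac ws,\qquad\text{where } s=w_1+\dots+w_k.$$
Let $\mathcal P_m$ be the set of these distributions. To improve on the constant $k-1$ throughout $\mathcal P_m$, an estimator's bias would have to fall at a steady rate across the cube. But a small loss forces a small bias, which leaves no room to fall.

**Lemma 2** *For all $m,n\ge1$ and every function $z:[k]^n\to\mathbb R^k$,*
$$\max_{p\in\mathcal P_m}\mathbb E\,Q\big(p,z(X^n)\big)\ \ge\ \frac{k-1}{n}-\frac{4(m+1)k^{5/2}}{n^{3/2}}.$$

**Proof** Call the maximum $R$. We may assume $R\le k/n$. The bias $b_i(w)\overset{\text{def}}{=}\mathbb E(z_i-p_i)$ then satisfies $b_i^2\le\mathbb E(z_i-p_i)^2\le R\le k/n$ on $W$.

Write $\partial_i=\partial/\partial w_i$. A sequence with counts $T_1,\dots,T_k$ has probability $s^{-n}\prod_jw_j^{T_j}$, whose logarithmic derivative in $w_i$ is $T_i/w_i-n/s=(T_i-np_i)/(sp_i)$. Also, $\partial_ip_i=(1-p_i)/s$. Differentiating the finite sum that defines $b_i$ therefore gives
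$$s\,\partial_ib_i=\frac{\mathbb E\big[(z_i-p_i)(T_i-np_i)\big]}{p_i}-(1-p_i).\tag{4}$$

Apply $u^2\ge2uv-v^2$ with $u=z_i-p_i$ and $v=T_i/n-p_i$, take expectations, and multiply by $n/p_i$. By (4),
$$\frac{n\,\mathbb E(z_i-p_i)^2}{p_i}\ \ge\ 2\big(s\,\partial_ib_i+1-p_i\big)-(1-p_i).$$
Summing over $i$, at every $w\in W$,
$$nR\ \ge\ k-1+2s\sum_{i=1}^k\partial_ib_i.\tag{5}$$

The integral of $\partial_ib_i$ over $w_i\in[m,m+1]$ is a difference of two values of $b_i$, so it is at least $-2\sqrt{k/n}$. Hence $\sum_i\partial_ib_i$ is at least $-2k\sqrt{k/n}$ on average over $W$, and therefore at some point of $W$. Using (5) at that point, with $0<s\le k(m+1)$, proves the lemma. ∎

## 3. General $f$-divergences

The two lemmas determine the min-max loss for every sufficiently smooth $f$.

**Theorem 3** *Let $f$ be convex and twice differentiable at $1$, with $f(1)=0$ and $f''(1)>0$. Assume that $f$ is sub-exponential: $|f(x)|e^{-ax}\to0$ as $x\to\infty$, for every $a>0$. Then for fixed $k$ and $0<\delta<1/k$,*
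$$\hat r^f_{k,n}(\delta)=\frac{(k-1)f''(1)}{2n}+o\!\left(\frac1n\right).$$
*Moreover, for every fixed $\beta>0$, the loss $\mathbb E\,D_f(p\|q_{+\beta})$ has this same expansion, uniformly over $p\in\hat\Delta_k^\delta$.*

For example, whatever the value of $\delta$, the leading term is

- $(k-1)/(2n)$ for KL divergence, $f(x)=x\log x$;
- $(k-1)/n$ for $\chi^2$ divergence, $f(x)=(x-1)^2$;
- $(k-1)/(4n)$ for Hellinger divergence, $f(x)=(1-\sqrt x)^2$.

The theorem contains Theorem 10 and Remark 11 of Kamath et al. (2015). The same argument gives two extensions, verified in Appendix A. The first is their Remark 12.

**Remark 4** *Equation (1) holds even if $f$ is not sub-exponential. It is then attained by using $q_{+\beta}$ when all $T_i\ge\delta n/2$, and the uniform distribution otherwise.*

**Remark 5** *The theorem holds with $\hat\Delta_k^\delta$ replaced by any fixed subset of it that has nonempty interior relative to $\Delta_k$.*

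**Proof of Theorem 3** We compare $D_f$ with $Q$ term by term. Subtracting $f'(1)(x-1)$ from $f(x)$ changes neither $D_f$ nor the hypotheses. So assume $f'(1)=0$, which by convexity gives $f\ge0$.

Let $c=f''(1)/2$, fix $0<\epsilon<c$, and write $d(x,y)=yf(x/y)$, so that $D_f(p\|q)=\sum_id(p_i,q_i)$. We have $d(x,x)=0$, and for distinct $x,y>0$, with $t=x/y$,
$$d(x,y)\ =\ \frac{t\,f(t)}{(t-1)^2}\cdot\frac{(y-x)^2}{x}\ =\ \frac{f(t)}{|t-1|}\cdot|y-x|.$$
Each expression yields one property of $d$.

**(a)** By Taylor's theorem, $tf(t)/(t-1)^2\to c$ as $t\to1$. Hence there is an $\eta>0$ such that
$$\left|d(x,y)-c\,\frac{(y-x)^2}{x}\right|\le\epsilon\,\frac{(y-x)^2}{x}\qquad\text{whenever }|y-x|\le\eta x.$$

**(b)** By convexity, the nonnegative ratio $f(t)/|t-1|$ does not increase as $t$ approaches $1$ from either side. Hence $d(x,y')\le d(x,y)$ whenever $y'$ lies between $x$ and $y$. Taking a limit extends this to $y=0$.

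*Upper bound.* Let $q=q_{+\beta}$ and $p\in\hat\Delta_k^\delta$, and let $A_i$ be the event $|q_i-p_i|>\eta p_i$. By (3), $A_i$ implies $|T_i-np_i|>\eta\delta n-k\beta$. So for $n\ge2k\beta/(\eta\delta)$, inequality (2) gives
$$\Pr(A_i)\le2e^{-\eta^2\delta^2n/2}.$$
For every sample, $q_i\le1$ and $\delta\le p_i/q_i\le k+n/\beta$. By convexity, both $d(p_i,q_i)$ and $c(q_i-p_i)^2/p_i$ therefore lie between $0$ and
$$M_n\overset{\text{def}}{=}\max\{f(\delta),\ f(k+n/\beta),\ c/\delta\}.$$
Using this bound on $A_i$ and (a) on its complement,
$$\big|\mathbb E\,D_f(p\|q)-c\,\mathbb E\,Q(p,q)\big|\ \le\ \epsilon\,\mathbb E\,Q(p,q)+2kM_ne^{-\eta^2\delta^2n/2}.$$
The last term does not depend on $p$, and it is $o(1/n)$ because $f$ is sub-exponential. As $\epsilon$ is arbitrary, Lemma 1 gives $\mathbb E\,D_f(p\|q)=c(k-1)/n+o(1/n)$, uniformly in $p$.

*Lower bound.* All coordinates of all distributions in $\mathcal P_m$ lie in the interval
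$$I=\left[\frac{m}{k(m+1)},\ \frac{m+1}{km}\right],$$
which shrinks to the point $1/k>\delta$ as $m$ grows. Fix $m$, independently of $n$, so that all $x,y\in I$ satisfy $x\ge\delta$ and $|y-x|\le\eta x$. In particular, $\mathcal P_m\subseteq\hat\Delta_k^\delta$.

Given any estimator $q$, let $z_i$ be the point of $I$ nearest to $q_i$. Then $z$ depends only on the sample, and for every $p\in\mathcal P_m$, the point $z_i$ lies between $p_i$ and $q_i$. By (b) and then (a),
$$D_f(p\|q)\ \ge\ \sum_{i=1}^kd(p_i,z_i)\ \ge\ (c-\epsilon)\,Q(p,z).$$
Lemma 2 now yields
$$\hat r^f_{k,n}(\delta)\ \ge\ (c-\epsilon)\left(\frac{k-1}{n}-\frac{4(m+1)k^{5/2}}{n^{3/2}}\right).$$
Thus $\liminf_n n\,\hat r^f_{k,n}(\delta)\ge(c-\epsilon)(k-1)$, and letting $\epsilon\to0$ completes the proof. ∎

## Appendix A. Proofs of Remarks 4 and 5

We keep the normalization and notation of Section 3.

**Proof of Remark 4** The lower bound made no use of the growth of $f$. For the upper bound, let $q'$ be the modified estimator. Since $\delta<1/k$, we always have $q'_i\ge\delta/2$, and so $D_f(p\|q')\le\max\{f(\delta),f(2/\delta)\}$.

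By (2), the union over $i$ of the events $A_i$ and $\{T_i<\delta n/2\}$ has exponentially small probability, uniformly over $p\in\hat\Delta_k^\delta$. Outside this union, $q'=q_{+\beta}$ and (a) applies to every coordinate. Hence
$$\mathbb E\,D_f(p\|q')\le(c+\epsilon)\,\mathbb E\,Q(p,q_{+\beta})+o(1/n),$$
and the claim follows from Lemma 1. ∎

**Proof of Remark 5** The upper bound passes to subsets. For the lower bound, let $p^*$ be an interior point of the subset and use the cube $W=mp^*+[0,1]^k$. The proof of Lemma 2 used only that $W$ is an axis-parallel unit cube of positive weights with $s\le k(m+1)$, so it applies unchanged.

Each $p_i$ now lies in $I_i=[\,mp_i^*/(m+k),\ p_i^*+1/m\,]$, which shrinks to $p_i^*>0$. For large $m$, all the resulting distributions belong to the subset, and $|y-x|\le\eta x$ for all $x,y\in I_i$. Clipping $q_i$ to $I_i$ gives $D_f(p\|q)\ge(c-\epsilon)Q(p,z)$ as before, and Lemma 2 finishes the proof. ∎
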